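# A SHORT PROOF OF WONG'S CONSISTENCY THEOREM FOR HYBRID CLUSTERING IN ONE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wong's hybrid algorithm divides a sample of size $N$ into $k$ groups by k-means and then joins the groups by single linkage. Wong showed that it is set-consistent for the high density clusters of a positive density with four bounded derivatives on a compact interval, provided that $k\to\infty$ and $k=o([N/\log N]^{1/3})$. His proof rests on a density estimation theorem from a separate paper. A short, self-contained proof of both results is given here, for the same range of $k$ and for all locally optimal partitions at once. It uses one binomial tail bound and one linear inequality between the two sides of a k-means cell. The density need only be positive, continuous and of bounded variation on the interval.

KEY WORDS: Hybrid clustering; Set-consistency; Locally optimal k-means partitions; Density estimation; Bounded variation.

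## 1. INTRODUCTION

Let $x_1,\dots,x_N$ be independent observations from a density $f$ on $[a,b]$. In the model of Hartigan (1975), a high density cluster is a connected component of a set $\{x\mid f(x)\ge c\}$, and these components, over all $c$, form a tree $T$. A hierarchical clustering $T_N$ of the sample is *set-consistent* for $T$ if, whenever $A,B\in T$ are disjoint, the probability tends to 1 that the observations in $A$ and those in $B$ are contained in two disjoint members of $T_N$.

Single linkage has this property on the line but not in higher dimensions (Hartigan 1981). Chaudhuri, Dasgupta, Kpotufe and von Luxburg (2014) give consistent nearest neighbour procedures in general dimension. The hybrid algorithm of Wong (1980a, 1982) saves computation by applying single linkage to only $k$ objects, the clusters of a k-means partition.

Wong (1980a) proved the hybrid algorithm set-consistent when $f$ is positive with four bounded derivatives on $[a,b]$, $k\to\infty$ and $k=o([N/\log N]^{1/3})$. His deduction is brief because it quotes the uniform consistency of a k-means density estimate (Wong 1980b, Corollary 7). The difficulty lies in that quoted result. The partition depends on the data and is only locally optimal, so very long and very short cells have to be excluded.

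The closest earlier work describes the cells precisely. Wong (1984) shows that locally optimal sample clusters have asymptotically equal sums of squares, and lengths proportional to $f^{-1/3}$. For related results on partitions of a population, see Delattre, Fort and Pagès (2004) and Graf, Luschgy and Pagès (2008, Section 5). I know of no proof of the consistency theorem other than Wong's. I have not seen the full texts of Wong (1980b, 1984), and describe them from the statement quoted in Wong (1980a) and from the published abstract.

The proof below needs only that every cell has length of order $1/k$. The sampling error on any interval is bounded by a relative error $1/k$ plus an absolute error $o(1/k^2)$. Because a cluster balances at its mean, this gives a linear inequality between the lengths of the two sides of its cell. The inequality holds for cells of every size, so no preliminary bound or division into cases is required. Across all $k$ cells its factors have a bounded product and its additive terms total $o(1/k)$. No derivative of $f$, population partition or limit law for the lengths is used.

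Several ingredients are old. Passing from one cell to the next by the mean and midpoint conditions goes back to Max (1960) and Lloyd (1982). The tail bound is proved by the method of Chernoff (1952). The last step, from density estimates to clusters, is that of Wong (1980a). The simplification lies in the linear inequality (2.6) and its iteration.

Section 2 describes the algorithm and proves the facts needed about its k-means step. Section 3 states and proves the theorem.

## 2. THE HYBRID ALGORITHM

Throughout, $f$ is positive and continuous on $[a,b]$, with minimum $\mu>0$ and finite total variation $V$. The number of clusters $k=k_N$ satisfies

$$k\to\infty,\qquad k^3\log N/N\to0. \tag{2.1}$$

We take $N\ge5$ and $k\ge2$, and ignore the null event that two observations coincide. For an interval $J$, write $|J|$ for its length, $F(J)$ for its probability, and $F_N(J)$ for the fraction of the sample in it.

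### 2.1 The K-means step

A *k-means partition* divides the sample into $k$ nonempty clusters so that no transfer of one observation lowers the total within cluster sum of squares. Let cluster $j$ have size $n_j$, mean $\bar x_j$ and sum of squares $WSS_j$.

It is well known that such a partition assigns each observation to its nearest mean (see Telgarsky and Vattani 2010). To check this, suppose that an observation $x\ne\bar x_i$ of cluster $i$ were at least as near to the mean of another cluster. Moving it there with the centres held fixed would not raise the sum of squares. Recomputing the means would then lower it strictly, because the mean of cluster $i$ changes. So there is no such $x$. In particular, two clusters cannot share a mean, since one of their observations would differ from it. Thus every observation is strictly nearer to its own mean than to any other.

Number the clusters so that $\bar x_1<\dots<\bar x_k$, and put

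$$t_0=a,\qquad t_j=\tfrac12(\bar x_j+\bar x_{j+1})\quad(1\le j<k),\qquad t_k=b.$$

Cluster $j$ consists of the observations in the *cell* $I_j=[t_{j-1},t_j]$. Call $[t_{j-1},\bar x_j)$ and $[\bar x_j,t_j]$ the *sides* of this cell. The two sides that meet at a midpoint $t_j$ have equal length. Hence there are numbers $r_0,\dots,r_k$ such that the left and right sides of $I_j$ have lengths $r_{j-1}$ and $r_j$.

For $1\le j<k$, Wong's pooled estimate of $f(t_j)$ is

$$\hat f_j=\frac{(n_j+n_{j+1})^{3/2}}{N\,(12\,W_j)^{1/2}},\qquad W_j=WSS_j+WSS_{j+1}+(n_j+n_{j+1})\,r_j^2, \tag{2.2}$$

where $r_j^2=\frac14(\bar x_{j+1}-\bar x_j)^2$. His histogram $f_N$ equals $\hat f_j$ on $(\bar x_j,\bar x_{j+1}]$, with its first and last values continued to $a$ and $b$.

All of the probability in the proof is in the first lemma. Put

$$s=4k\log N/N,$$

so that $s=o(1/k^2)$ by (2.1).

**Lemma 1:** With probability at least $1-2/N$,

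$$|F_N(J)-F(J)|\le F(J)/k+s\qquad\text{for all intervals }J\subseteq[a,b]. \tag{2.3}$$

**Proof:** Fix $J$, and let $p=F(J)$ and $S=NF_N(J)$. For $|\theta|\le1$ we have $e^\theta-1\le\theta+\theta^2$, and so

$$E\,e^{\theta S}=[1+p(e^\theta-1)]^N\le e^{Np(\theta+\theta^2)}.$$

Markov's inequality with $\theta=\pm1/k$ gives

$$|F_N(J)-p|\le p/k+3k\log N/N$$

except with probability at most $2N^{-3}$.

Divide $[a,b]$ into $N$ consecutive blocks of probability $1/N$. With probability at least $1-2/N$, the last bound holds for all of the at most $N^2$ unions of consecutive blocks. Any interval lies between two such unions, the smaller possibly empty, which differ by at most two blocks. Passing to these unions adds at most $(1+1/k)\,2/N\le k\log N/N$ to the error. ∎

From now on, assume (2.3). The symbols $o$, $O$ and $\sim$ (ratio tending to 1) refer to $N\to\infty$. They are uniform over the samples satisfying (2.3), over their k-means partitions, and over $j$.

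Put

$$\alpha_j=(1-1/k)\min_{I_j}f,\qquad \beta_j=(1+1/k)\max_{I_j}f.$$

By (2.3), $\alpha_j|J|-s\le F_N(J)\le\beta_j|J|+s$ for every interval $J\subseteq I_j$. Consequently, if $H$ is a side of $I_j$ of length $r$, then for $m=0,1,2$,

$$\alpha_j\frac{r^{m+1}}{m+1}-sr^m\ \le\ \int_H|x-\bar x_j|^m\,dF_N\ \le\ \beta_j\frac{r^{m+1}}{m+1}+sr^m. \tag{2.4}$$

For $m=0$, take $J=H$. For $m=1,2$, take $J=\{x\in H\mid |x-\bar x_j|>u\}$, which has length $r-u$, and integrate against $mu^{m-1}du$ over $0<u<r$.

The case $m=1$ controls the lengths of the cells. The cases $m=0$ and $m=2$ then evaluate (2.2).

**Lemma 2:** There are constants $c_1,c_2>0$, depending only on $f$ and $[a,b]$, such that for all large $N$, every k-means partition of a sample satisfying (2.3) has

$$c_1/k\le r_j\le c_2/k\qquad(0\le j\le k). \tag{2.5}$$

**Proof:** Let $r$ and $r'$ be the lengths of the sides of $I_j$, in either order. Since $\bar x_j$ is the mean of the observations in $I_j$, the integral in (2.4) with $m=1$ is the same on both sides. Therefore $\alpha_jr^2/2-sr\le\beta_jr'^2/2+sr'$. As $\alpha_j\le\beta_j$,

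$$(\alpha_jr-\beta_jr')(r+r')\ \le\ \alpha_jr^2-\beta_jr'^2\ \le\ 2s(r+r').$$

Dividing by $\alpha_j(r+r')>0$ and using $\alpha_j\ge\mu/2$, we obtain

$$r\le(\beta_j/\alpha_j)\,r'+4s/\mu. \tag{2.6}$$

Each factor $\beta_j/\alpha_j$ is at least 1, and their product is bounded:

$$\prod_{j=1}^k\frac{\beta_j}{\alpha_j}\le\Big(1+\frac2{k-1}\Big)^k\prod_{j=1}^k\Big(1+\frac{\max_{I_j}f-\min_{I_j}f}{\mu}\Big)\le e^{4+V/\mu}=:Q.$$

Now apply (2.6) cell by cell, moving from the position of the smallest $r_j$ to that of the largest. Each cell is used at most once, so

$$\max_j r_j\le Q\big(\min_j r_j+4ks/\mu\big)=Q\min_j r_j+o(1/k).$$

The $2k$ sides have total length $b-a$, so also

$$\min_jr_j\le\frac{b-a}{2k}\le\max_jr_j.$$

These two displays give (2.5) with $c_1=(b-a)/(4Q)$ and $c_2=Q(b-a)$. ∎

**Lemma 3:** For k-means partitions of samples satisfying (2.3),

$$\max_{1\le j<k}|\hat f_j-f(t_j)|=o(1).$$

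**Proof:** Write $g=f(t_j)$ and $r=r_j$. By Lemma 2 the cells have length $O(1/k)$. Since $f$ is uniformly continuous and $f\ge\mu$, the numbers $\alpha_j,\beta_j,\alpha_{j+1},\beta_{j+1}$ are all $\sim g$. Lemma 2 also gives $s=o(r)$. Hence (2.6), used in both orders, gives $r_{j-1}\sim r\sim r_{j+1}$.

For each of the four sides of $I_j$ and $I_{j+1}$, the integral in (2.4) is therefore $\sim gr$ when $m=0$ and $\sim gr^3/3$ when $m=2$. Adding over the four sides,

$$n_j+n_{j+1}\sim4Ngr,\qquad W_j\sim\tfrac43Ngr^3+4Ngr^3=\tfrac{16}3Ngr^3.$$

By (2.2),

$$\hat f_j^{\,2}\sim\frac{(4Ngr)^3}{N^2\cdot64Ngr^3}=g^2.$$

Since $f$ is bounded, the lemma follows. ∎

### 2.2 The Single linkage step

The algorithm treats two clusters as neighbours if their means are the two nearest to the point halfway between them. On the line, this says that the clusters are consecutive. The distance between clusters $j$ and $j+1$ is $1/\hat f_j$, and clusters that are not neighbours are at infinite distance. The tree $T_N$ is obtained by single linkage from these distances.

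Thus, for each $c>0$, join clusters $j$ and $j+1$ whenever $\hat f_j\ge c$. The observations in each maximal run of joined clusters form a member of $T_N$.

## 3. CONSISTENCY OF THE HYBRID ALGORITHM

**Theorem:** Let $f$ be a positive, continuous density of bounded variation on $[a,b]$, and let $k_N\to\infty$ with $k_N=o([N/\log N]^{1/3})$. Let $A,B\in T$ be disjoint. Then for all large $N$, with probability at least $1-2/N$, the tree $T_N$ built from any k-means partition into $k_N$ clusters has members $A_N$ and $B_N$ with

$$A_N\supseteq A\cap\{x_1,\dots,x_N\},\qquad B_N\supseteq B\cap\{x_1,\dots,x_N\},\qquad A_N\cap B_N=\emptyset.$$

**Proof:** The sets $A$ and $B$ are closed intervals, say with $A$ on the left. Let $\lambda$ be the lower of the two levels defining them, so that $f\ge\lambda$ on $A\cup B$. Somewhere between them $f<\lambda$, for otherwise the cluster at level $\lambda$ would contain both. By continuity, we can choose a closed interval $U$ of positive length strictly between $A$ and $B$, and a number $c$, such that

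$$\max_Uf<c<\lambda.$$

By Lemma 1, (2.3) holds with probability at least $1-2/N$. Suppose that it does and that $N$ is large. By Lemma 3, for $1\le j<k$,

$$\hat f_j>c\quad\text{if }t_j\in A\cup B,\qquad\qquad\hat f_j<c\quad\text{if }t_j\in U. \tag{3.1}$$

Consider the runs at level $c$. The cells meeting $A$ are consecutive, and the boundaries between them lie in $A$. By (3.1), their clusters all belong to one run, whose observations form a set $A_N\in T_N$. Define $B_N$ in the same way.

By Lemma 2 every cell is shorter than $U$, so $U$ contains some $t_j$ with $1\le j<k$. By (3.1), clusters $j$ and $j+1$ are not joined. The cells meeting $A$ have index at most $j$, and those meeting $B$ have index at least $j+1$. The two runs are therefore different, and $A_N\cap B_N=\emptyset$. ∎

A density with a bounded first derivative on $[a,b]$ is continuous and of bounded variation, so this contains the theorem of Wong (1980a). The condition $k_N\to\infty$ appears there in the paragraph after the proof, where "$k_N^3\log N/N\to\infty$" is a misprint for convergence to 0. Wong's assumption that the level sets are finite unions of intervals is not needed.

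The density estimation result quoted by Wong has also been proved along the way. For every $x$, $f_N(x)=\hat f_j$ for some $j$ with $|x-t_j|=O(1/k)$. Lemmas 1 to 3 therefore give $\sup_{a\le x\le b}|f_N(x)-f(x)|\to0$ in probability, under the hypotheses of the theorem.

The argument depends on the cells forming a single chain, and it does not address Wong's conjecture for two dimensions.
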